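\documentclass{jpsj2}
\usepackage{bm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On-line Learning from Biased Ensemble Teachers of Equal Accuracy through a Learning Rule with a Reversed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
In ensemble teacher learning, each input is labeled by one of $K$ imperfect teachers, chosen at random. The Hebbian rule leads the student to the average of these teachers, so the student inherits the errors that many of them share. We ask whether an on-line student can remove this bias without knowing which teacher answers or how the teachers are correlated. We treat perceptrons with $N$ Gaussian inputs and assume that all ensemble teachers have the same direction cosine $R_B>0$ with the true teacher. The best possible student is then the projection of the true teacher on the span of the ensemble teachers. For $R_B>1/3$, we prove that a single student reaches this optimum, to any fixed accuracy, from $O(N)$ examples. Its rule unlearns the examples that fall inside a margin. We also find the exact threshold for learners that keep a bounded number of weight vectors and update them by linear combinations with the current input. For $K\ge3$, such learners reach the optimum of every ensemble from $O(N)$ examples if and only if $R_B>(K-2)/(3K-2)$. At and below this value, order $N\log N$ examples are necessary for the worst ensemble, and they are sufficient.}

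\kword{ensemble teacher learning, correlated teachers, margin, on-line learning, generalization error, threshold}

\begin{document}
\maketitle

\section{Introduction}

Averaging many learning machines cancels their independent errors, but it preserves the errors that they have in common. If the correlations among the machines are known, a better combination is obtained by inverting the correlation matrix.\cite{Perrone} Some machines may then receive negative weights.

Ensemble teacher learning, introduced by Miyoshi and Okada,\cite{Miyoshi} performs the averaging inside one student. The student never meets the true teacher and learns from imperfect ensemble teachers, one at a time. Utsumi et al.\cite{Utsumi} studied $K$ nonlinear perceptrons that have direction cosine $R_B$ with the true teacher and $q$ with each other. They found that the Hebbian student attains the direction cosine $R_B/\sqrt{q+(1-q)/K}$, whereas the perceptron rule ends at $R_B$. Hara and Miyoshi\cite{Hara} showed that a margin restores the benefit of the ensemble. The Hebbian rule was the best of the rules that they compared, and they suggested a random margin as a further possibility. Because all pairs of teachers are equally correlated in these comparisons, the plain average is already the best combination of the teachers.

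We keep the common accuracy $R_B$ and let the correlations be arbitrary and unknown. The average is then biased in general. Can the student still find the true teacher? It receives one anonymous answer per input, so it never observes whether two teachers agree.

On the other hand, the same data have been studied as mixtures of linear classifiers, where the aim is to recover the individual teachers or their span. The answers reveal the odd part of the distribution of the teachers,\cite{Gautier} and without further assumptions they do not determine its second moment.\cite{Ge} A batch spectral method estimates the span under nondegeneracy conditions.\cite{Sun} For teachers with pairwise separation $\Delta$, the algorithms of Chen et al.\cite{Chen} recover all teachers at cost $N^{O(\log K/\Delta^2)}$ or $(N/\Delta)^{O(K)}$, and there are statistical query lower bounds of a similar form.\cite{DKS} Our student does not recover the teachers or their span. It stores one vector and uses each example once.

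In this paper, we first show that the Hebbian rule and the rules with a fixed or random margin cannot remove the bias in general. Next, we construct a rule with a reversed margin. For $R_B>1/3$, we prove that it attains the optimal generalization error from $O(N)$ examples, with bounds that hold at finite $N$. We then consider all on-line learners with a bounded number of weight vectors, as defined in \S2. We prove that $O(N)$ examples suffice for every ensemble of $K\ge3$ teachers exactly when $R_B>(K-2)/(3K-2)$. Finally, we show that $O(N\log N)$ examples suffice for every $R_B>0$.

\section{Model}

The true teacher $\bm A$, the ensemble teachers $\bm B_1,\dots,\bm B_K$, and the student $\bm J$ are simple perceptrons with $N$ inputs. The teachers are unit vectors, and the inputs $\bm x(m)$ are independent standard Gaussian vectors. This differs from the scaling of ref.~\citen{Hara} by factors of $\sqrt N$. In that paper, $\bm B_k$ is obtained by reversing some components of $\bm A$; we allow any unit vectors. At iteration $m$, an index $k(m)$ is drawn uniformly and independently. The student receives $\bm x(m)$ and
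\begin{equation}
\sigma(m)=\sgn(\bm B_{k(m)}\cdot\bm x(m)),
\end{equation}
but not $k(m)$. Time is $t=m/N$. We write $\av{\cdot}$ for the average over $k$ and $\E$ for the expectation. The generalization error is
\begin{equation}
\epsilon_g=\frac1\pi\arccos R_J,\qquad R_J=\frac{\bm A\cdot\bm J}{l},\qquad l=\|\bm J\|,
\end{equation}
with $R_J=0$ if $\bm J=0$.

Except in Theorem \ref{thm:rule}(b), we assume that
\begin{equation}
R_{Bk}=\bm A\cdot\bm B_k=R_B>0\qquad(k=1,\dots,K).
\end{equation}
The direction cosines $q_{kk'}=\bm B_k\cdot\bm B_{k'}$ are arbitrary. An \emph{ensemble} is specified by $K$, $R_B$, and $(q_{kk'})$, which are held fixed when $N\to\infty$.

Next, we identify the best possible student. Let $V$ be the span of the ensemble teachers and let $P$ be the orthogonal projector on $V$. Put
\begin{equation}
\epsilon_*=\frac1\pi\arccos\|P\bm A\|,\qquad \bm W=\frac{P\bm A}{R_B}.
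\end{equation}
The mirror image $2P\bm A-\bm A$ is also a possible true teacher, with the same $R_B$ and the same data. Its angle to $\bm A$ is $2\pi\epsilon_*$, so no method has expected error below $\epsilon_*$ for both. The student $\bm W$ attains $\epsilon_*$. In particular, $\epsilon_*=0$ whenever $\bm A\in V$.

The vector $\bm W$ is the unique solution in $V$ of
\begin{equation}
\bm W\cdot\bm B_k=1\qquad(k=1,\dots,K), \label{eq:W}
\end{equation}
and $1\le\|\bm W\|\le1/R_B$. The angle between a vector $\bm X$ and $\bm W$ is at most $\pi\|\bm X-\bm W\|/\|\bm W\|$. Hence, if $\bm X$ is a positive multiple of $\bm J$,
\begin{equation}
\epsilon_g\le\epsilon_*+\|\bm X-\bm W\|/\|\bm W\|. \label{eq:err}
\end{equation}
Let $\gamma\in(0,1]$ be the smallest nonzero eigenvalue of $(q_{kk'}/K)$. Then, for every $\bm e$,
\begin{equation}
\av{(\bm e\cdot\bm B_k)^2}\ge\gamma\|P\bm e\|^2. \label{eq:gap}
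\end{equation}

Finally, we define the class of learners. An \emph{on-line learner with $L$ vectors} keeps $\bm J_1,\dots,\bm J_L$, which are initially zero. At each iteration it observes $\sigma$, $\|\bm x\|$, and the inner potentials $\bm J_i\cdot\bm x$. It then replaces each $\bm J_i$ by a linear combination of $\bm J_1,\dots,\bm J_L$ and $\bm x$. The coefficients may be any measurable functions of private randomness and of all numbers observed so far. The student is $\bm J=\bm J_1$. Such a learner can keep track of every $\bm J_i\cdot\bm J_{i'}$, and it can obtain a random initial vector by copying an input.

\subsection{Ensemble teacher learning through nonnegative rules}

Consider the learning equation
\begin{equation}
\bm J(m+1)=\bm J(m)+\frac\eta N\,f(\sigma u)\,\sigma\bm x,\qquad u=\bm J\cdot\bm x,
\end{equation}
with a bounded function $f\ge0$. The rule with margin $\kappa$ has $f(z)=\Theta(\kappa-z)$, where $\Theta$ is the step function, and the Hebbian rule has $f=1$. Gaussian integration by parts in the directions orthogonal to $\bm J$ gives
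\begin{equation}
\E[f(\sigma u)\sigma\bm x]=\av{w_k\bm B_k}+\nu\bm J,\qquad
w_k=\sqrt{\frac2\pi}\,\E f\Bigl(z\sqrt{l^2-(\bm J\cdot\bm B_k)^2}\Bigr)\ge0.
\end{equation}
Here $z$ is a standard Gaussian variable and $\nu$ is a scalar. A random margin merely averages these quantities over $\kappa$. The order parameter equations of the thermodynamic limit\cite{Utsumi,Hara} therefore give
\[
\frac{d}{dt}P\bm J=\eta\bigl(\av{w_k\bm B_k}+\nu P\bm J\bigr),\qquad P\bm J(0)=0.
\]
Their solution is a nonnegative combination of the teachers at all times.

This restriction matters even at the value $R_B=0.8$ used in ref.~\citen{Hara}. Divide the components of $\bm A$ into blocks $0,\dots,19$ of equal norm. Teacher $k\le19$ reverses blocks $0$ and $k$, and teacher $20$ reverses blocks $1$ and $2$. Then $R_B=0.8$, and $\epsilon_*=0$ because
\begin{equation}
8\bm A=\sum_{k=3}^{19}\bm B_k-8(\bm B_1+\bm B_2)+9\bm B_{20}.
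\end{equation}
Take a convex combination of the teachers, with weight $p$ on teacher $20$. Let $p_i$ be the total weight of the teachers that reverse block $i$. Then $\sum_ip_i=2$ and $\sum_ip_i^2\ge(1-p)^2+2p^2\ge2/3$. The squared norm of the combination is $\sum_i(1-2p_i)^2/20\ge11/15$. Thus, in the thermodynamic limit, all these rules have $R_J\le0.8\sqrt{15/11}$ and $\epsilon_g>0.11$ at all times.

\section{Theory of Ensemble Teacher Learning with a Reversed Margin}

We would like to solve eq.~(\ref{eq:W}) by least squares, moving a vector $\bm X$ along $\av{(1-s_k)\bm B_k}$, where $s_k=\bm X\cdot\bm B_k$. However, the term $\av{s_k\bm B_k}$ is even in the teachers, whereas the label is odd. We therefore begin with the odd moments
\begin{equation}
\bm M_0=\av{\bm B_k},\qquad
\bm M(\bm e_1,\dots,\bm e_{2j})=\av{(\bm e_1\cdot\bm B_k)\cdots(\bm e_{2j}\cdot\bm B_k)\bm B_k}.
\end{equation}
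Their estimation by Hermite polynomials is standard.\cite{Chen}

\begin{lemma}\label{lem:moment}
For each $j\ge0$, one example gives an unbiased estimator $\bm\Xi(\bm e_1,\dots,\bm e_{2j})$ of $\bm M(\bm e_1,\dots,\bm e_{2j})$. It is a linear combination of $\bm x$ and the $\bm e_i$, with coefficients determined by $\sigma$, $\bm e_i\cdot\bm x$, and $\bm e_i\cdot\bm e_{i'}$. For every $\bm w$,
\begin{equation}
\E(\bm w\cdot\bm\Xi)^2\le C_j\|\bm w\|^2\prod_i\|\bm e_i\|^2,\qquad
\E\|\bm\Xi\|^2\le C_jN\prod_i\|\bm e_i\|^2,
\end{equation}
where $C_j$ depends only on $j$, and $C_1=3\pi$. The first two estimators are
\begin{align}
\bm\Xi_0&=\sqrt{\pi/2}\,\sigma\bm x,\\
\bm\Xi(\bm e,\bm e')&=\sqrt{\pi/2}\,\sigma\bigl[\{\bm e\cdot\bm e'-(\bm e\cdot\bm x)(\bm e'\cdot\bm x)\}\bm x+(\bm e\cdot\bm x)\bm e'+(\bm e'\cdot\bm x)\bm e\bigr].
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Let $n=2j+1$. The Wick product\cite{Janson} ${:}\prod_{i=1}^n(\bm e_i\cdot\bm x){:}$ is the symmetric multilinear form that equals the Hermite polynomial $\mathrm{He}_n(\bm e\cdot\bm x)$ when every $\bm e_i$ is the unit vector $\bm e$. Its second moment is the permanent of $(\bm e_i\cdot\bm e_{i'})$, which is at most $n!\prod_i\|\bm e_i\|^2$. Put
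\[
\mu_j=\E[\sgn(z)\mathrm{He}_n(z)]=(-1)^j(2j-1)!!\sqrt{2/\pi},
\]
and define $\bm w\cdot\bm\Xi=\mu_j^{-1}\sigma\,{:}(\bm e_1\cdot\bm x)\cdots(\bm e_{2j}\cdot\bm x)(\bm w\cdot\bm x){:}$. Unbiasedness follows by polarizing the identity
\[
\E[\mathrm{He}_n(\bm e\cdot\bm x)\mid\bm B_k\cdot\bm x]=(\bm e\cdot\bm B_k)^n\mathrm{He}_n(\bm B_k\cdot\bm x).
\]
The bounds hold with $C_j=n!/\mu_j^2$. \hfill$\square$

\medskip
Multiplying the residual $1-s_k$ by $1+s_k$ gives a direction that can be estimated:
\begin{equation}
\bm D(\bm X)=\av{(1-s_k^2)\bm B_k}=\bm M_0-\bm M(\bm X,\bm X).
\end{equation}
It vanishes at $\bm W$, and
\begin{equation}
(\bm W-\bm X)\cdot\bm D(\bm X)=\av{(1+s_k)(1-s_k)^2}. \label{eq:key}
\end{equation}
Thus $\bm D$ points toward $\bm W$ as long as every $s_k>-1$. On the ball whose diameter is the segment from $0$ to $\bm W$, we have $s_k\ge(1-\|\bm W\|)/2$, which exceeds $-1$ when $R_B>1/3$. We keep $\bm X$ close to this unknown ball by making its length grow slowly.

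Fix a lower bound $R_0\in(1/3,1]$ on $R_B$, and define
\begin{equation}
\delta=\frac{3-1/R_0}{10},\qquad \rho(l)=\delta\log\Bigl(1+\frac l\delta\Bigr),\qquad \bm X=\rho(l)\frac{\bm J}{l},
\end{equation}
with $\bm X=0$ at $\bm J=0$. The proposed learning equation is $\bm J(0)=0$ and
\begin{equation}
\bm J(m+1)=\Bigl(1-\frac{\eta\lambda}N\Bigr)\bm J(m)
+\frac\eta N\sqrt{\frac\pi2}\,\sigma\bigl[(\tilde u^2+1-\rho^2)\bm x-2\tilde u\bm X\bigr],\qquad \tilde u=\bm X\cdot\bm x. \label{eq:rule}
\end{equation}
Here $\lambda\ge0$ is an optional weight decay. The last term is $\eta/N$ times $\bm\Xi_0-\bm\Xi(\bm X,\bm X)$, whose mean is $\bm D(\bm X)$.

While $\rho<1$, every example is learned with the Hebbian sign. Once $\rho>1$, a margin $\kappa=\sqrt{\rho^2-1}$ appears. Examples with $|\tilde u|>\kappa$ are learned, and examples with $|\tilde u|<\kappa$ are \emph{unlearned}. The usual margin rule always learns the latter examples, so we call this margin reversed.

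Equation (\ref{eq:rule}) is an instance of mirror descent.\cite{Nemirovsky} Its Lyapunov function is
\begin{equation}
\Phi(\bm J)=(l+\delta)\rho(l)-\delta l-\bm W\cdot\bm J,\qquad \nabla\Phi=\bm X-\bm W,\qquad\Phi(0)=0.
\end{equation}

\begin{lemma}\label{lem:safe}
Suppose that $\|\bm W\|\le1/R_0$ and that $\bm W\cdot\bm B_k\ge1-2\delta$ for all $k$. If $\Phi(\bm J)\le\delta$, then $\rho\le4$ and $s_k\ge-1+\delta$ for all $k$.
\end{lemma}

\noindent\emph{Proof.}
Note that $\delta\le1/5$. If $l\le1/2$, then $\rho\le1/2$ and both claims hold. Otherwise, put $\bm n=\bm J/l$. From $l(\rho-\delta-\bm W\cdot\bm n)\le\Phi\le\delta$ we obtain $\rho\le\bm W\cdot\bm n+3\delta\le4$. The vector $2(\bm W\cdot\bm n)\bm n-\bm W$ has norm $\|\bm W\|\le3-10\delta$, so
\[
2(\bm W\cdot\bm n)(\bm B_k\cdot\bm n)\ge\bm W\cdot\bm B_k-\|\bm W\|\ge-2+8\delta.
\]
If $\bm B_k\cdot\bm n\ge0$, then $s_k\ge0$. If $\bm B_k\cdot\bm n<0$, then $s_k\ge(\bm W\cdot\bm n+3\delta)(\bm B_k\cdot\bm n)\ge-1+\delta$. \hfill$\square$

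\section{Results}

We first give the generalization error of the proposed rule. We write $z_+=\max(z,0)$.

\begin{theorem}\label{thm:rule}
Let $R_B\ge R_0>1/3$. There are constants $C,c>0$, depending only on $R_0$, such that the student of eq.~(\ref{eq:rule}) satisfies the following for all $N$, $K$, $0<\eta\le1$, and $m=tN$.

(a) If $R_{Bk}=R_B$ for all $k$ and $\lambda=0$, then
\begin{equation}
\E(\epsilon_g-\epsilon_*)_+^2\le C\bigl(e^{-c\gamma\eta t}+\eta^2t\bigr).
\end{equation}

(b) If $|R_{Bk}-R_B|\le\zeta$ for all $k$ and $0<\lambda\le1$, then for all real $a_1,\dots,a_K$,
\begin{equation}
\E(\epsilon_g-\epsilon_*)_+^2\le C\Bigl(\|P\bm A-\av{a_k\bm B_k}\|^2+\lambda\av{a_k^2}
+\frac{\eta+\zeta^2}{\lambda}+\eta^2t+e^{-\lambda\eta t/2}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix A. For a run of length $t$, choose $\eta=(\log t)^2/t$ in part (a). The excess error is then $O((\log t)^2/\sqrt t)$ for each ensemble, uniformly in $N$. The student does not use $K$, $q_{kk'}$, or the exact value of $R_B$. In the example of \S2.1, its error tends to zero.

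Part (b) involves neither $K$ nor $\gamma$, so it remains useful for very large ensembles. Take $\zeta=0$, $\lambda=t^{-1/3}$, and $\eta=t^{-2/3}\log t$ with $t\ge3$. For any weights with $\av{a_k\bm B_k}=P\bm A$, the bound is then $C(\av{a_k^2}+(\log t)^2)t^{-1/3}$. Part (b) also shows that small differences in accuracy are tolerated.

Next, we consider whether $1/3$ is a limitation of this rule or of on-line learning itself. Define
\begin{equation}
R_c(K)=\frac{K-2}{3K-2}.
\end{equation}
For $K\le2$, the Hebbian direction $\bm M_0$ is already parallel to $\bm W$, so we take $K\ge3$.

\begin{theorem}\label{thm:threshold}
Let $K\ge3$.

(a) There are on-line learners with $L(K)$ vectors, which depend only on $K$, $N$, and $t$ and use at most $tN$ examples, such that for every ensemble with $R_B>R_c(K)$,
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\E(\epsilon_g-\epsilon_*)_+=0.
\end{equation}

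(b) For every $0<R_B\le R_c(K)$, there is an ensemble with $\epsilon_*=0$ and the following property. Its Hebbian direction cosine $R_H=\bm A\cdot\bm M_0/\|\bm M_0\|$ is at most $\sqrt{3/7}$, and every on-line learner with $L\le N/4$ vectors satisfies
\begin{equation}
\E(R_J-R_H)_+^2\le C\,\frac{L+\log N}{N}\,e^{Ct} \label{eq:lower}
\end{equation}
after $tN$ examples. In particular, $\epsilon_g>1/4$ with probability tending to one if $L\le\sqrt N$ and $m\le cN\log N$. Here $C,c>0$ depend only on $K$.
\end{theorem}

Since $R_c(K)$ increases to $1/3$, all ensembles of accuracy $R_B$ can be learned from $O(N)$ examples if and only if $R_B\ge1/3$. This corresponds to teachers whose own error is at most about $0.392$.

We now derive the value $R_c(K)$, leaving the probabilistic parts of the proof to Appendices B and C. A learner can estimate $\bm M_0$, substitute it into the higher moments, and repeat. This is a case of the ``grand staircase'' described by Troiani et al.\cite{Troiani} for general multi-index models. The next lemma shows when the procedure must reach $\bm W$.

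\begin{lemma}\label{lem:closure}
Let $S\subset V$ be a subspace that contains $\bm M_0$ and contains $\bm M(\bm e_1,\dots,\bm e_{2j})$ for all $1\le j\le K$ and $\bm e_i\in S$. If $R_B>R_c(K)$, then $\bm W\in S$.
\end{lemma}

\noindent\emph{Proof.}
Let $P_S$ be the orthogonal projector on $S$. Put two teachers in the same class if their projections agree up to sign. Two different classes are distinguished by some quadratic form on $S$. Hence the indicator of a class is the value at $P_S\bm B_k$ of an even polynomial of degree at most $2K$. By the hypothesis, the sum of the teachers in each class lies in $S$ and so equals its own projection. This sum is nonzero, because its inner product with $\bm W$ is the size of the class.

Suppose that a class has $n_+$ teachers with projection $\bm p$ and $n_-\le n_+$ teachers with projection $-\bm p$. Its sum is $(n_+-n_-)\bm p$, and therefore
\[
\bm W\cdot\bm p=\frac{n_++n_-}{n_+-n_-}.
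\]
If $n_-\ge1$, this is at least $K/(K-2)$. For a teacher with $P_S\bm B_k=-\bm p$, we would then have
\[
\frac1{R_B}\ge\|\bm W-2P_S\bm W\|\ge(\bm W-2P_S\bm W)\cdot\bm B_k=1+2\bm W\cdot\bm p\ge\frac{3K-2}{K-2},
\]
which contradicts $R_B>R_c(K)$. Thus $n_-=0$ in every class, and $P_S\bm W\cdot\bm B_k=1$ for all $k$. Uniqueness in eq.~(\ref{eq:W}) gives $P_S\bm W=\bm W$. \hfill$\square$

\medskip
The bound is attained by an ensemble with one dissenting teacher. Take orthonormal vectors $\bm h$ and $\bm g$. Take unit vectors $\bm p_1,\dots,\bm p_{K-1}$ that are orthogonal to both and have sum zero. Define
\begin{align}
\bm B_k&=\cos\theta\,\bm h-\frac{\sin\theta}{K-1}\bm g+\sin\theta\sqrt{1-(K-1)^{-2}}\,\bm p_k\qquad(k<K),\nonumber\\
\bm B_K&=-\cos\theta\,\bm h+\sin\theta\,\bm g,\label{eq:hard}\\
\bm A&=\frac{R_B}{K-2}\Bigl(\frac{K}{\cos\theta}\bm h+\frac{2(K-1)}{\sin\theta}\bm g\Bigr).\nonumber
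\end{align}
Then $\|\bm B_k\|=1$ and $\bm A\cdot\bm B_k=R_B$. The condition $\|\bm A\|=1$ is
\[
\frac{K^2}{\cos^2\theta}+\frac{4(K-1)^2}{\sin^2\theta}=\frac{(K-2)^2}{R_B^2}.
\]
The left side equals $(3K-2)^2$ at $\cos^2\theta=K/(3K-2)$ and diverges as $\theta\to0$. For $R_B\le R_c(K)$, there is thus a solution $\theta\in(0,\pi/2)$ with $\cos^2\theta\ge K/(3K-2)$. This ensemble satisfies
\begin{equation}
\bm h=\frac{\bm M_0}{\|\bm M_0\|},\qquad \bm h\cdot\bm B_k=\pm\cos\theta\ \text{ with both signs present},\qquad\bm A\in V, \label{eq:props}
\end{equation}
and $R_H^2=(\bm A\cdot\bm h)^2\le K/(3K-2)\le3/7$. Appendix C derives eq.~(\ref{eq:lower}) from eq.~(\ref{eq:props}) alone.

For even $K$, the critical case also arises by reversing components, as in ref.~\citen{Hara}. Divide $\bm A$ into $3K/2-1$ blocks of equal norm. Teacher $K$ reverses the first $K/2$ blocks. Arrange the other $K-1$ blocks in a cycle, and let teacher $k<K$ reverse the $K/2$ consecutive blocks that start from the $k$th. Then $R_B=R_c(K)$. Each block of the cycle is reversed by half of the teachers, so $\bm M_0$ vanishes there, and eq.~(\ref{eq:props}) follows.

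The scale $N\log N$ is familiar for stochastic gradient descent when a direction carries no first-order signal.\cite{BenArous} Lower bounds for that algorithm in multi-index models are given in ref.~\citen{Barzilai}. Theorem \ref{thm:threshold} determines exactly how inaccurate the teachers must be for such a direction to hide the true teacher.

Finally, we show that the loss below the threshold is only logarithmic.

\begin{theorem}\label{thm:all}
Let $R_0,\gamma_0,\varepsilon>0$. There is an on-line learner with three vectors that uses at most $C(R_0,\gamma_0,\varepsilon)N\log N$ examples and has the following property. For every ensemble with $R_B\ge R_0$ and $\gamma\ge\gamma_0$, it attains $\E\epsilon_g\le\epsilon_*+\varepsilon$ for all large $N$.
\end{theorem}

The proof is in Appendix D. The vector $\bm W$ is a local minimum of the cubic $\av{s_k^3/3-s_k}$, whose gradient is $-\bm D$. Ahmadi and Zhang\cite{Ahmadi} showed that local minima of cubics can be found by semidefinite programming, using the convexity of the region where the Hessian is positive semidefinite. Our learner exploits the same region on line, with Oja's rule\cite{Oja} to detect negative curvature.

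\section{Conclusion}

We analyzed on-line learning with Gaussian inputs from anonymous ensemble teachers of equal accuracy and arbitrary correlations. The Hebbian and margin rules are confined to nonnegative combinations of the teachers and can remain biased. For $R_B>1/3$, a reversed margin removes the bias and leads a single student to the best possible generalization error. For on-line learners with boundedly many vectors, the exact threshold for learning every ensemble from $O(N)$ examples is $(K-2)/(3K-2)$. At and below it, the worst ensemble requires order $N\log N$ examples.

We have not optimized the constants or the rates in $t$. The constants in Theorem \ref{thm:rule} deteriorate exponentially as $R_0\to1/3$, and the number $L(K)$ in Theorem \ref{thm:threshold}(a) is very large. We do not know whether one vector suffices when $R_c(K)<R_B\le1/3$. The lower bound does not apply to batch learning.

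\appendix

\section{Generalization error of the proposed rule}

We prove Theorem \ref{thm:rule}. Constants depend only on $R_0$. In part (a), $\zeta$ and $\zeta^2/\lambda$ are read as zero. Put $\zeta_k=\bm W\cdot\bm B_k-1$, so that $|\zeta_k|\le3\zeta$. We may assume $3\zeta\le2\delta$, since otherwise the claim is trivial for large $C$. Then $\|\bm W\|\ge3/5$, and Lemma \ref{lem:safe} applies on $\mathcal D=\{\Phi\le\delta\}$.

\emph{Estimates on $\mathcal D$.} The Hessian of $\Phi$ has eigenvalues $\rho'(l)$ and $\rho(l)/l$, both in $[e^{-\rho/\delta},1]$. Thus $\Phi$ is convex with a 1-Lipschitz gradient, and it is strongly convex on the bounded convex set $\mathcal D$. Its minimizer is $\bm J_*=\omega\bm W\in\mathcal D$, with $0<\omega\le C$. For $\Psi=\Phi-\Phi(\bm J_*)$, it follows that on $\mathcal D$,
\begin{equation}
\tfrac12\|\bm X-\bm W\|^2\le\Psi\le C\|\bm X-\bm W\|^2. \label{eq:Psi}
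\end{equation}
Put $d_k=(\bm W-\bm X)\cdot\bm B_k=1-s_k+\zeta_k$. We have $(1-s_k)d_k\ge(d_k^2-\zeta_k^2)/2$ and $\delta\le1+s_k\le5$. Therefore,
\begin{equation}
(\bm W-\bm X)\cdot\bm D(\bm X)\ge\tfrac\delta2\av{d_k^2}-C\zeta^2. \label{eq:drift}
\end{equation}
Let $\beta=\eta/N$ and $\bm G=\bm\Xi_0-\bm\Xi(\bm X,\bm X)$. One iteration gives
\begin{equation}
\Phi_{j+1}\le\Phi_j+\beta(\bm X-\bm W)\cdot(\bm G-\lambda\bm J)+Q_j,\qquad Q_j=\tfrac12\beta^2\|\bm G-\lambda\bm J\|^2. \label{eq:step}
\end{equation}
By Lemma \ref{lem:moment}, the conditional mean of $Q_j$ on $\mathcal D$ is at most $C\beta^2N$. Note that $\beta^2Nm=\eta^2t$.

\emph{Exit from $\mathcal D$.} Let $\tau$ be the first iteration with $\bm J\notin\mathcal D$. The variables $\xi_j=1_{j<\tau}(\bm X-\bm W)\cdot(\bm G-\bm D)$ are martingale differences with variance at most $C$. Convexity and $\Phi(0)=0$ give $\bm J\cdot(\bm X-\bm W)\ge\Phi$. Hence, for $j<\tau$,
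\[
\Phi_{j+1}\le(1-\beta\lambda)\Phi_j+\beta\xi_j+C\beta\zeta^2+Q_j.
\]
We iterate this inequality and sum by parts. On the event $\tau\le m$, we obtain
\[
\delta<\Phi_\tau\le2\beta\max_{n\le m}\Bigl|\sum_{j<n}\xi_j\Bigr|+C\frac{\zeta^2}\lambda+\sum_{j<m}1_{j<\tau}Q_j.
\]
Doob's maximal inequality and Markov's inequality now give
\begin{equation}
\Pr(\tau\le m)\le C(\eta^2t+\zeta^2/\lambda). \label{eq:exit}
\end{equation}
Put $\psi_j=\E[\Psi_j1_{j<\tau}]$, so that $\psi_0\le C$. By eqs.~(\ref{eq:err}) and (\ref{eq:Psi}),
\[
\E(\epsilon_g-\epsilon_*)_+^2\le C\psi_m+\Pr(\tau\le m).
\]
It remains to bound $\psi_m$. Since $\Psi\ge0$, we have $\psi_{j+1}\le\E[\Psi_{j+1}1_{j<\tau}]$.

\emph{Part (a).} Because $\bm D\in V$, the process $(I-P)\bm J(j\wedge\tau)$ is a martingale. Its mean squared norm is at most $C\eta^2t$ for $j\le m$. By eq.~(\ref{eq:gap}) and $\rho\le l$,
\[
\av{d_k^2}\ge\gamma\bigl(\|\bm X-\bm W\|^2-\|(I-P)\bm J\|^2\bigr).
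\]
Equations (\ref{eq:Psi})--(\ref{eq:step}) then give
\[
\psi_{j+1}\le(1-c\beta\gamma)\psi_j+C\beta\gamma\eta^2t+C\beta^2N.
\]
Thus $\psi_m\le C(e^{-c\gamma\eta t}+\eta^2t)$.

\emph{Part (b).} Put $\Delta=\|P\bm A-\av{a_k\bm B_k}\|$. Convexity gives $(\bm J-\bm J_*)\cdot(\bm X-\bm W)\ge\Psi$. Also,
\[
\bm J_*\cdot(\bm W-\bm X)=\frac{\omega}{R_B}P\bm A\cdot(\bm W-\bm X)
\le C\Bigl(\sqrt{\av{a_k^2}\av{d_k^2}}+\Delta\sqrt\Psi\Bigr).
\]
Young's inequality therefore gives
\[
\lambda\bm J\cdot(\bm X-\bm W)\ge\tfrac\lambda2\Psi-\tfrac\delta2\av{d_k^2}-C\lambda\Delta^2-C\lambda^2\av{a_k^2}.
\]
Combining this with eqs.~(\ref{eq:drift}) and (\ref{eq:step}), we obtain
\[
\psi_{j+1}\le(1-\beta\lambda/2)\psi_j+C\beta\bigl(\lambda\Delta^2+\lambda^2\av{a_k^2}+\zeta^2+\eta\bigr).
\]
Iterating and adding eq.~(\ref{eq:exit}) proves part (b). \hfill$\square$

\section{Learning above the threshold}

We prove Theorem \ref{thm:threshold}(a). Let $\mathcal L_0$ be the list with the single entry $\bm M_0$. Form $\mathcal L_{i+1}$ by appending to $\mathcal L_i$ all moments $\bm M(\bm e_1,\dots,\bm e_{2j})$ with $1\le j\le K$ and arguments from $\mathcal L_i$. Repetitions are kept, so the length $L'$ of $\mathcal L_{K+1}$ depends only on $K$. Every entry has norm at most one. The spans of the lists increase inside $V$, and each span determines the next. Thus $\mathcal L_K$ and $\mathcal L_{K+1}$ have the same span. By Lemma \ref{lem:closure}, this span contains $\bm W$.

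The learner estimates the entries of $\mathcal L_{K+1}$ in order. For each entry, it averages $\bm\Xi$ over $\lfloor tN/L'\rfloor$ new examples, with the earlier estimates as arguments. As long as these arguments have norm at most two, the sampling error has mean square $O(1/t)$ by Lemma \ref{lem:moment}. It therefore exceeds $t^{-3/8}$ with probability $O(t^{-1/4})$. The moments are multilinear maps of norm at most one. By induction, for large $t$, all estimates have error $O(t^{-3/8})$ with probability $1-O(t^{-1/4})$, uniformly in $N$. We work on this event.

Write $\mathcal L_K=(\bm e_i)$ and $\bm X_{\bm b}=\sum_ib_i\bm e_i$, and define
\[
F(\bm b)=|1-\bm M_0\cdot\bm X_{\bm b}|+\Bigl\|\bm M_0-\sum_{i,i'}b_ib_{i'}\bm M(\bm e_i,\bm e_{i'})\Bigr\|.
\]
The second term is $\|\bm D(\bm X_{\bm b})\|$. Since $\bm W\cdot\bm D=1-\av{s_k^2}$, eq.~(\ref{eq:gap}) gives
\begin{equation}
\gamma\|\bm X_{\bm b}-\bm W\|^2\le\av{(1-s_k)^2}
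=2(1-\bm M_0\cdot\bm X_{\bm b})-\bm W\cdot\bm D(\bm X_{\bm b})\le(2+\|\bm W\|)F(\bm b). \label{eq:cert}
\end{equation}
The learner replaces each list entry in $F$ by its estimate and minimizes over $\|\bm b\|\le t^{1/8}$. This requires only inner products of its own vectors. On this ball, the estimated function differs from $F$ by $O(t^{-1/8})$. For large $t$, the ball contains a point with $\bm X_{\bm b}=\bm W$, where $F=0$. This point can be chosen to depend only on $(q_{kk'})$.

Hence the minimizer $\hat{\bm b}$ has $F(\hat{\bm b})=O(t^{-1/8})$. The student is the corresponding combination of the estimates, and it is within $O(t^{-1/4})$ of $\bm X_{\hat{\bm b}}$. Equations (\ref{eq:cert}) and (\ref{eq:err}) finish the proof. \hfill$\square$

\section{Lower bound at and below the threshold}

We derive eq.~(\ref{eq:lower}) from eq.~(\ref{eq:props}). The proof bounds the overlap by the information gained, and the new information by the overlap. A recursion of this kind was used for matrix-vector queries by Simchowitz et al.\cite{Simchowitz} Constants depend only on $K$, and we may assume that $N$ is large. We fix the private randomness of the learner. Matrix norms are Frobenius norms.

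\emph{Distribution of the hidden components.} Let $U$ be an $N\times d$ matrix whose columns form an orthonormal basis of $V\cap\bm h^\perp$, so that $d<K$. Put $a=\bm h\cdot\bm x$, $\bm y=U^T\bm x$, and $\bm b_k=U^T\bm B_k$. Teacher $k$ answers $\sgn(\pm a\cos\theta+\bm b_k\cdot\bm y)$, where $\|\bm b_k\|=\sin\theta$ and $\av{\bm b_k}=0$. Therefore,
\[
\E[\sigma\bm y\mid a]=\sqrt{\frac2\pi}\,e^{-a^2\cot^2\theta/2}\,\frac{\av{\bm b_k}}{\sin\theta}=0.
\]
Together with $\E[\bm y\mid a]=0$, this gives $\E[\bm y\mid a,\sigma]=0$. Since both signs occur in eq.~(\ref{eq:props}), each value of $\sigma$ has probability at least $1/(2K)$ given $a$. The conditional density of $\bm y$ is thus at most $2K$ times the standard Gaussian density. Applying this to the nonnegative function $e^{\bm v\cdot\bm y}-1-\bm v\cdot\bm y$ gives
\begin{equation}
\E[e^{\bm v\cdot\bm y}\mid a,\sigma]\le1+2K(e^{\|\bm v\|^2/2}-1)\le e^{K\|\bm v\|^2}. \label{eq:subg}
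\end{equation}

\emph{A frame for the learner.} We construct $N\times L$ matrices $O_m$ whose columns are orthonormal and orthogonal to $\bm h$. Choose $O_0$ orthogonal to $V$. Put
\[
\bm u_m=O_m^T\bm x(m),\qquad \bm\xi_m=\bm x(m)-a_m\bm h-O_m\bm u_m,\qquad r_m=\|\bm\xi_m\|^2,\qquad\bm n_m=\bm\xi_m/\sqrt{r_m}.
\]
Call $(a_j,\bm u_j,r_j,\sigma_j)_{j<m}$ the \emph{record} at time $m$. We maintain the following property: each $\bm J_i(m)$ is a combination of $\bm h$ and the columns of $O_m$, with coefficients determined by the record.

If this holds at time $m$, the next record determines all observations of the learner. The new vectors are then combinations of $\bm h$, the columns of $O_m$, and $\bm n_m$, with coefficients determined by that record. Gram--Schmidt orthogonalization of these coefficients, completed to $L$ columns if necessary, gives an $(L+1)\times L$ matrix $T_m$ with orthonormal columns. The matrix $O_{m+1}=[O_m,\bm n_m]T_m$ has the required property.

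By induction, $O_m=[O_0,\bm n_0,\dots,\bm n_{m-1}]\Gamma_m$, where $\Gamma_m$ has orthonormal columns and is determined by the record. Let $\bm v_{jm}^T$ be the row of $\Gamma_m$ that multiplies $\bm n_j$. The hidden overlap $Z_m=U^TO_m$ satisfies
\begin{equation}
Z_m=\sum_{j<m}\frac{\bm y_j-Z_j\bm u_j}{\sqrt{r_j}}\,\bm v_{jm}^T,\qquad \sum_{j<m}\bm v_{jm}\bm v_{jm}^T\preceq I. \label{eq:Z}
\end{equation}
Let $\tau$ be the first $m$ with $\|Z_m\|^2>1/2$. Define
\[
\varphi_m=\E\|Z_{m\wedge\tau}\|^2,\qquad Y_m=\sum_{j<m}\frac{\bm y_j\bm v_{jm}^T}{\sqrt{\max(r_j,N/2)}}.
\]
Given the past, $\bm u_j$ is standard Gaussian and $r_j$ has the $\chi^2_n$ distribution, where $n=N-1-L$. Hence $\Pr(r_j<N/2)\le C/N^2$. We always have $\|Z_m\|^2\le d$. The second relation in eq.~(\ref{eq:Z}) implies $\|\sum_j\bm w_j\bm v_{jm}^T\|^2\le\sum_j\|\bm w_j\|^2$ for any vectors $\bm w_j$. Applying this to the terms $Z_j\bm u_j/\sqrt{r_j}$, we obtain
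\begin{equation}
\varphi_m\le2\E\|Y_{m\wedge\tau}\|^2+\frac4N\sum_{j<m}\varphi_j+\frac{Cm}{N^2}. \label{eq:phi}
\end{equation}

\emph{A comparison process.} We define two laws for $(a_j,\bm u_j,r_j,\bm y_j,\sigma_j)_{j<m}$. Under $\mathbb P_0$, all $a_j,\bm u_j,r_j,\bm y_j$ are independent with their true marginals, and $\sigma_j$ is generated from $(a_j,\bm y_j)$ by a random teacher. Under $\mathbb P_1$, the steps $j<\tau$ follow the true process and the later steps follow $\mathbb P_0$. This is well defined because, by eq.~(\ref{eq:Z}), $Z_j$ is a function of the earlier variables.

In a true step, given the past, $a$ is independent of $(\bm u,r,\bm y)$ and $\bm u$ is independent of $r$. The relative entropy of this step with respect to $\mathbb P_0$ is thus the mutual information $I(\bm y;\bm u)+I(\bm y;r\mid\bm u)$. For $j<\tau$,
\[
I(\bm y;\bm u)=-\tfrac12\log\det(I-Z_jZ_j^T)\le\|Z_j\|^2.
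\]
Given $\bm u$, the vector $\bm y$ is a function of $d$ of the $n$ Gaussian coordinates of $\bm\xi$ in a suitable orthonormal basis. Hence $I(\bm y;r\mid\bm u)$ is at most the entropy of $\chi^2_n$ minus that of $\chi^2_{n-d}$. For $z\ge1$, the entropy of $\chi^2_{2z}$ has derivative $1-(z-1)\sum_{i\ge0}(z+i)^{-2}\le1/z$. The difference is therefore at most $d/(n-d)\le C/N$. By the chain rule,
\begin{equation}
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{j<m}\varphi_j+\frac{Cm}N. \label{eq:KL}
\end{equation}

Under $\mathbb P_0$, condition on the whole record. The $\bm v_{ji}$ are then fixed, and the $\bm y_j$ are independent and obey eq.~(\ref{eq:subg}). For every $d\times L$ matrix $Q$ and every $i\le m$, it follows that
\[
\E_0\exp(\mathrm{tr}\,Q^TY_i)\le\exp(2K\|Q\|^2/N).
\]
Averaging over independent Gaussian entries of $Q$ with variance $N/(8K)$ gives
\[
\E_0\exp\bigl(N\|Y_i\|^2/(16K)\bigr)\le2^{dL/2}.
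\]
The Donsker--Varadhan inequality $\E_1F\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\E_0e^F$ now yields
\begin{equation}
\E\|Y_{m\wedge\tau}\|^2\le\E_1\max_{i\le m}\|Y_i\|^2
\le\frac{16K}N\Bigl[\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\bigl((m+1)2^{dL/2}\bigr)\Bigr]. \label{eq:DV}
\end{equation}

\emph{Growth of the overlap.} Equations (\ref{eq:phi})--(\ref{eq:DV}) give
\[
\varphi_m\le\frac CN\Bigl(\sum_{j<m}\varphi_j+L+\log(m+1)+\frac mN\Bigr).
\]
By Gronwall's inequality, $\varphi_m\le C(L+\log N)e^{Ct}/N$.

The student lies in the span of $\bm h$ and the columns of $O_m$, and $\bm A$ lies in the span of $\bm h$ and the columns of $U$. Hence $R_J\le R_H+\|Z_m\|$. If $\tau\le m$, then $2\|Z_\tau\|^2>1$. In either case, $(R_J-R_H)_+^2\le2\|Z_{m\wedge\tau}\|^2$, which proves eq.~(\ref{eq:lower}). The last assertion of Theorem \ref{thm:threshold}(b) follows from Markov's inequality and $\sqrt{3/7}<\cos(\pi/4)$. \hfill$\square$

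\section{Learning at any positive accuracy}

We prove Theorem \ref{thm:all}. Put $\Lambda=1/R_0$ and $C_*=3\pi\Lambda^2$. Constants depend only on $R_0$. Fix $0<\beta\le1/2$, and let
\[
\alpha=\frac\beta N,\qquad n=\Bigl\lfloor\frac{N\log N}{2C_*\beta^2}\Bigr\rfloor.
\]
Starting from $\bm J=0$, the learner repeats the following stage $T$ times, always with new examples.
\begin{enumerate}
\item Copy an input into $\bm z_0$ and draw $i_*$ uniformly from $\{0,\dots,n-1\}$. Run $i_*$ steps of Oja's rule $\bm z_{i+1}=\bm z_i-\alpha\bm\Xi(\bm J,\bm z_i)$. Let $\hat{\bm z}=\hat{\bm z}_{i_*}$, where $\hat{\bm z}_i=\bm z_i/\|\bm z_i\|$, or $0$ if $\bm z_i=0$.
\item Let $\bm F$ be the average of $\bm\Xi_0-\bm\Xi(\bm J,\bm J)+4\Lambda^2\bm\Xi(\hat{\bm z},\hat{\bm z})$ over $N$ examples. Replace $\bm J$ by the projection of $\bm J+\beta\bm F$ on the ball $\|\bm J\|\le\Lambda$.
\end{enumerate}
This uses the three vectors $\bm J$, $\bm z$, and $\bm F$, and at most $T(n+N)$ examples.

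\emph{First step.} Fix $\bm J$. Let $H=\av{(\bm J\cdot\bm B_k)\bm B_k\bm B_k^T}$, whose eigenvalues lie in $[-\Lambda,\Lambda]$. Let $\nu$ be its smallest eigenvalue and $\bm w$ a corresponding unit eigenvector. For $N>K$ we have $\nu\le0$. We claim that for large $N$, uniformly in $\bm J$,
\begin{equation}
\E[\hat{\bm z}^TH\hat{\bm z}]\le\nu+3C_*\beta. \label{eq:oja}
\end{equation}
For the proof, let Oja's rule run for all $n$ steps. Write $\bm\Xi(\bm J,\bm z)=H_i\bm z$ at step $i$, so that $\E H_i=H$. Let $\Pi_i=(I-\alpha H_{i-1})\cdots(I-\alpha H_0)$. For large $N$, the operator norm of $I-\alpha H$ is $g=1-\alpha\nu\ge1$.

By Lemma \ref{lem:moment}, the vectors $\bm w_i=g^{-i}\Pi_i\bm w$ satisfy $\E\|\bm w_i\|^2\le(1+C_*N\alpha^2)^i$. The sequence $\bm w\cdot\bm w_i$ is a martingale that starts at one. Its variance at step $n$ is at most
\[
C_*\alpha^2\sum_{i<n}(1+C_*N\alpha^2)^i\le N^{-1}e^{C_*N\alpha^2n}\le N^{-1/2}.
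\]
Thus $\|\Pi_n^T\bm w\|\ge g^n/2$ with probability $1-o(1)$. Since $\bm z_0$ is an independent standard Gaussian vector and $\bm w\cdot\bm z_n=(\Pi_n^T\bm w)\cdot\bm z_0$, we obtain $\|\bm z_n\|/\|\bm z_0\|\ge g^n/N$ with probability $1-o(1)$. On this event, we sum the inequalities
\[
\log\frac{\|\bm z_{i+1}\|}{\|\bm z_i\|}\le-\alpha\hat{\bm z}_i^TH_i\hat{\bm z}_i+\frac{\alpha^2}2\|H_i\hat{\bm z}_i\|^2
\]
and divide by $\alpha n$. This gives
\[
\frac1n\sum_{i<n}\hat{\bm z}_i^TH\hat{\bm z}_i\le-\frac{\log g}\alpha+\frac{\log N}{\alpha n}
+\frac1n\Bigl|\sum_{i<n}\hat{\bm z}_i^T(H_i-H)\hat{\bm z}_i\Bigr|+\frac\alpha{2n}\sum_{i<n}\|H_i\hat{\bm z}_i\|^2.
\]
The first two terms on the right are $\nu+o(1)$ and $2C_*\beta+o(1)$. The last two have means at most $\sqrt{C_*/n}$ and $C_*\beta/2$. The exceptional event contributes $o(1)$, because the left side is bounded by $\Lambda$. This proves eq.~(\ref{eq:oja}).

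\emph{Second step.} Let $\bm e=\bm W-\bm J$, so that $\|\bm e\|\le2\Lambda$. Equations (\ref{eq:key}) and (\ref{eq:gap}) give
\begin{align*}
\bm e\cdot\bm D(\bm J)&=\av{(\bm e\cdot\bm B_k)^2}+\bm e^TH\bm e\ge\gamma_0\|P\bm e\|^2+4\Lambda^2\nu,\\
\bm e\cdot\bm M(\hat{\bm z},\hat{\bm z})&=\av{(\hat{\bm z}\cdot\bm B_k)^2}-\hat{\bm z}^TH\hat{\bm z}\ge-\hat{\bm z}^TH\hat{\bm z}.
\end{align*}
By eq.~(\ref{eq:oja}), $\E[\bm e\cdot\bm F\mid\bm J]\ge\gamma_0\|P\bm e\|^2-C\beta$. Lemma \ref{lem:moment} gives $\E[\|\bm F\|^2\mid\bm J]\le C$. The projection on the ball increases neither $\|\bm e\|$ nor $\|(I-P)\bm J\|$. Since $\E[\bm F\mid\bm J]\in V$, we have $\E\|(I-P)\bm J\|^2\le C\beta^2T$ at every stage. Hence the error $\bm e'$ after a stage satisfies
\[
\E\|\bm e'\|^2\le(1-2\beta\gamma_0)\E\|\bm e\|^2+C\gamma_0\beta^3T+C\beta^2.
\]
After $T$ stages, $\E\|\bm e\|^2\le C(e^{-2\gamma_0\beta T}+\beta^2T)$. We take $\beta=T^{-2/3}$ with $T$ large and apply eq.~(\ref{eq:err}). \hfill$\square$

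\end{document}
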